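\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Mutual Information Regularized Assignment\\ beyond the Convex Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper extends the theory of Mutual Information Regularized Assignment (MIRA), the pseudo-labeling method of Lee et al., from trade-off parameters $\beta<1$ to every $\beta\ge1$.
For $\beta>1$ the problem is nonconvex.
We nevertheless derive a necessary and sufficient condition for global optimality when every cluster receives more than $\lceil 1/(2\beta-2)\rceil$ samples, and we show that one minimum-cost flow solves all sufficiently large batches exactly.
For an arbitrary batch of $B$ samples and $K$ clusters, a geometrically convergent fixed-point iteration followed by rounding comes within
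$\min\{(\beta-1)\log2,\,1/e\}\cdot\min\{1,K/B\}+\delta$
of the global minimum in polynomial time.
Unless $\mathrm P=\mathrm{NP}$, this error is optimal up to an absolute constant for every $\beta>1$. Thus $\beta=1$ is exactly where the general problem stops being tractable.
\end{abstract}

\section{Introduction}
Clustering-based representation learning needs a rule that turns model predictions into pseudo-labels.
Lee, Choi, Kim and Chung~\cite{mira} proposed to minimize the KL divergence from the labels to the predictions, minus $\beta$ times the mutual information (MI) between labels and samples.
Their main theorem concerns $0\le\beta<1$.
It states that the problem is strictly convex, characterizes the minimizer by an equation, and shows that a fixed-point iteration converges to it.
The same iteration is now known to converge at the rate $\beta^n$~\cite{chu}.

The restriction on $\beta$ has a statistical meaning.
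The conditional entropy of the labels enters the objective with coefficient $\beta-1$, so for $\beta<1$ uncertain labels are rewarded.
Only for $\beta>1$ does the objective favor labels that are both confident and balanced, as in classical information-maximizing clustering~\cite{bridle,krause}.
In this range convexity is lost, and the positive solutions of the equation in~\cite{mira} are not even local minimizers.
To our knowledge, no guarantee relative to the global minimum was available for any finite $\beta>1$.

In this paper, we remove the restriction.
The starting point is that a cluster can receive a non-integer number of samples only if some labels are soft, and soft labels have a cost when $\beta>1$.
Charging this cost to the clusters gives a convex lower bound on the objective.
The bound is exact when no cluster is small, and it is always accurate to within a constant.

We prove the following results.
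\begin{itemize}
\item We characterize the global minimizers without small clusters for every $\beta>1$. Under an explicit condition on the batch, all minimizers are of this kind, and one can be computed exactly (Proposition~\ref{p:exact}).
\item We give a fixed-point iteration and a rounding for every $\beta\ge1$. The error is $O(\min\{\beta-1,1\}\min\{1,K/B\})+\delta$, with no assumption on the model probabilities (Proposition~\ref{p:approx}).
\item We show that this order of error is the best possible in polynomial time unless $\mathrm P=\mathrm{NP}$. When clusters outnumber samples, our upper and lower bounds differ by a factor less than $11$, uniformly in $\beta$ (Proposition~\ref{p:hard}).
\end{itemize}

\section{Related works}

\paragraph{The convex range}
For $\beta<1$, the optimal label marginal is the Augustin mean of order $1/(1-\beta)$.
Chu, Tseng and Li~\cite{chu} prove the rate $\beta^n$ for its iteration, also in a quantum setting.
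The iteration belongs to the scaling algorithms of Chizat et al.~\cite{chizat}, whose contraction argument we adapt in Appendix~\ref{a:iter}.
At $\beta=1$ the problem is Shmyrev's convex program for linear Fisher markets~\cite{shmyrev,bdx}, so tractability at that single value is known.
All these results rely on convexity.

\paragraph{Information maximization}
MI is a standard clustering objective~\cite{bridle,krause}.
Geiger and Amjad~\cite{geiger} use its convexity to show that several such objectives are optimized by hard clusters.
That argument does not apply to MIRA, whose objective is a difference of two convex functions.
Its minimizers can be soft for $\beta>1$ (Sec.~\ref{s:analysis}).

\paragraph{Nash social welfare}
In the limit $\beta\to\infty$ with $K\ge B$, no two samples may share a cluster, and MIRA becomes the maximization of Nash social welfare with additive valuations.
That problem has an $e^{1/e}$-approximation~\cite{bkv}, recently improved by a very small constant~\cite{vis1}.
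It is NP-hard to approximate within any factor below $\sqrt{8/7}$~\cite{ghm}, and slightly more is known under the unique games conjecture~\cite{vis2}.
We borrow three tools from this literature.
Our relaxation extends the spending-restricted program of~\cite{cg,cole}.
One of our three roundings uses the scheme of Shmoys and Tardos~\cite{st}, as applied by Feng and Li~\cite{fl}, with the linear majorant of Feng, Hu and Li~\cite{fhl}.
Our first reduction uses the gadget of Chakrabarty and Goel~\cite{chak}, as adapted by Garg, Hoefer and Mehlhorn~\cite{ghm}.
Their theorems do not cover finite $\beta$, where every cluster can be shared in arbitrary fractions.
What is new here is the relaxation for finite $\beta$ and its exactness, and the rounding and soundness analyses that allow such sharing.

\section{Method}
We first recall the optimization problem (Sec.~\ref{s:problem}).
We then introduce the relaxation and the optimality condition (Sec.~\ref{s:solve}), followed by the algorithm for general batches (Sec.~\ref{s:general}).
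All proofs are in the Appendix.

\subsection{The pseudo-labeling problem}\label{s:problem}
Let $B,K\ge2$, and let $p_1,\dots,p_B$ be probability vectors on $K$ clusters with positive entries $p_{ij}$.
An \emph{assignment} is a nonnegative $B\times K$ matrix $W$ whose rows $w_i$ sum to one.
It is \emph{hard} if its entries are $0$ or $1$.
The \emph{load} of cluster $j$ is $m_j=\sum_iw_{ij}$.
MIRA minimizes
\[
f(W)=\frac1B\sum_{i=1}^BD_{\rm KL}(w_i\,\|\,p_i)-\beta I(W),
\]
where $I(W)$ is the MI of the joint distribution $W/B$. Logarithms are natural. Put
\[
\gamma=\beta-1,\qquad h(t)=t\log t,\qquad c(W)=-\sum_{i,j}w_{ij}\log p_{ij},\qquad
\phi_j=h(m_j)-\sum_ih(w_{ij}).
\]
Then $f=F/B-\beta\log B$, where
\begin{equation}\label{e:F}
F(W)=c(W)+\beta\sum_jh(m_j)-\gamma\sum_{i,j}h(w_{ij})
=c(W)+\sum_j\bigl(h(m_j)+\gamma\phi_j\bigr).
\end{equation}
The quantity $\phi_j$ is $m_j$ times the entropy of the normalized column. Hence
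\begin{equation}\label{e:phi}
0\le\phi_j\le m_j\log d\quad\text{if column $j$ has $d\ge1$ nonzero entries.}
\end{equation}

For $\beta<1$, the minimizer is characterized in~\cite{mira} by $w_{ij}\propto(p_{ij}m_j^{-\beta})^{1/(1-\beta)}$ within each row.
For $\beta>1$, no assignment with all entries positive is a local minimizer.
Indeed, adding $+t,-t,+t,-t$ around a $2\times2$ submatrix preserves row sums and loads, and $F$ is strictly concave in $t$.
A different condition is needed.

\subsection{Solving strategy}\label{s:solve}
Let $\ell$ be the piecewise linear interpolation of $h$ at the nonnegative integers.
Its slope on $[k,k+1]$ is $\Delta_k=h(k+1)-h(k)$.
For $\beta>1$ define
\begin{equation}\label{e:G}
\kappa=\Bigl\lceil\frac1{2\gamma}\Bigr\rceil,\qquad
\psi(m)=\begin{cases}h(m)+\gamma\ell(m),&m\le\kappa,\\ \beta\ell(m),&m\ge\kappa,\end{cases}
\qquad G(W)=c(W)+\sum_j\psi(m_j).
\end{equation}
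For $\beta=1$ set $\kappa=\infty$, so that $G=F$.
The function $\psi$ is convex because $h'(\kappa)\le\Delta_\kappa$.
We will show that $G\le F$, and this leads to the following condition.

\begin{prop}\label{p:exact}
Let $\beta>1$.
\begin{enumerate}
\item[(a)] An assignment whose loads all exceed $\kappa$ is a global minimizer of $f$ if and only if it is hard and there are numbers $y_j\in[\beta\Delta_{m_j-1},\beta\Delta_{m_j}]$ such that
\begin{equation}\label{e:kkt}
w_{ij}=1\quad\Longrightarrow\quad j\in\argmax_k\,(\log p_{ik}-y_k).
\end{equation}
\item[(b)] Suppose that
\begin{equation}\label{e:large}
\sum_{i=1}^B\Bigl(\frac{p_{ik}}{\max_jp_{ij}}\Bigr)^{1/\beta}\ge(\kappa+2)K\qquad\text{for every cluster }k.
\end{equation}
Then all loads of all global minimizers exceed $\kappa$, and one minimum-cost flow computation finds a global minimizer.
\item[(c)] With or without \eqref{e:large}, the global minimizer is unique for almost every matrix of logits.
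\end{enumerate}
\end{prop}

Fix $K$ and $\beta$. If the $p_i$ are independent and identically distributed, the law of large numbers shows that, almost surely, \eqref{e:large} holds for all large $B$.
If the logits are cosine similarities divided by a temperature $\tau$, as in~\cite{mira}, it holds whenever $B\ge(\kappa+2)Ke^{2/(\beta\tau)}$.

\subsection{Pseudo-labeling for arbitrary batches}\label{s:general}
In general we minimize $G$ by a fixed-point iteration and round the result.
Fix $\delta\in(0,1]$, and put $\varepsilon=\delta/(4\log K)$ and $\eta=\delta/(4\beta)$.
With $\psi'$ denoting the right derivative, define
\[
\sigma(t)=\frac1\eta\int_0^\eta\psi'\bigl(\min\{e^{t+s},B\}\bigr)\,ds,
\qquad
w_{ij}(y)=\frac{(p_{ij}e^{-y_j})^{1/\varepsilon}}{\sum_k(p_{ik}e^{-y_k})^{1/\varepsilon}}\quad(y\in\mathbb R^K).
\]
Let $m_j(y)$ be the loads of $W(y)$. The update is
\begin{equation}\label{e:iter}
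y^{(n+1)}_j=\sigma(t_j),\qquad\text{where $t_j$ solves}\quad
\varepsilon t_j+\sigma(t_j)=y_j^{(n)}+\varepsilon\log m_j(y^{(n)}).
\end{equation}
The function $\sigma$ is continuous, nondecreasing and piecewise quadratic with $O(B)$ pieces.
So $t_j$ is unique, and a step takes $O(BK)$ operations once the pieces are tabulated.

\begin{prop}\label{p:approx}
Let $\beta\ge1$ and $p_{\min}=\min_{i,j}p_{ij}$.
The update \eqref{e:iter} is a contraction in the maximum norm with factor $2\beta/(2\beta+\varepsilon\eta)$.
Starting from $y^{(0)}=0$,
\[
O\Bigl(\frac{\beta^2\log K}{\delta^2}\log\frac{\beta BK\log(1/p_{\min})}{\delta}\Bigr)
\]
steps and at most three minimum-cost flow computations give an assignment $W'$ with
\begin{equation}\label{e:main}
f(W')\le\min f+E_+(\beta)\min\Bigl\{1,\frac KB\Bigr\}+\delta,
\qquad E_+(\beta)=\min\Bigl\{(\beta-1)\log2,\ \frac1e\Bigr\}.
\end{equation}
\end{prop}

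\paragraph{Model of computation}
We count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$.
For fixed rational $\beta$ and rational input, \eqref{e:main} is also attainable in the bit model, in time polynomial in the input length and $1/\delta$.
To see this, interpolate $\psi$ on a grid of inverse polynomial mesh, which makes the minimization of $G$ one more flow problem.
Then round the costs of all flow problems to polynomially many bits, and absorb the errors in $\delta$.

\section{Analysis}\label{s:analysis}

\paragraph{Optimality of the error}
The error in \eqref{e:main} cannot be removed. Define
\[
E_-(\beta)=\frac12\log\frac8{7+4^{1-\beta}}.
\]

\begin{prop}\label{p:hard}
There is an absolute constant $c_0>0$ with the following property.
Fix rational numbers $\beta>1$ and $r>1$.
It is NP-hard to find an assignment $W$ with
\begin{enumerate}
\item[(a)] $f(W)\le\min f+E$ on instances with $K=\lceil B^r\rceil$, for any fixed $0\le E<E_-(\beta)$;
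\item[(b)] $f(W)\le\min f+c_0\min\{\beta-1,1\}K/B$ on instances with $B=\lceil K^r\rceil$.
\end{enumerate}
\end{prop}

The function $E_-$ is increasing and concave, and $E_-(1)=0$.
Therefore $E_+/E_-$ is largest at $(\beta-1)\log2=1/e$, where it equals $10.92\ldots<11$.
In both regimes, unless $\mathrm P=\mathrm{NP}$, the best error attainable in polynomial time is
\[
\Theta\bigl(\min\{\beta-1,1\}\cdot\min\{1,K/B\}\bigr),
\]
with absolute constants.

\paragraph{Size of the threshold}
As $\beta\downarrow1$, the threshold $\kappa$ in Proposition~\ref{p:exact}(a) is optimal up to a factor $2\log2+o(1)$.
Take $K=2$, $B=2M+1$ and $p_{ij}=1/2$, so that $c$ is constant.
The best hard assignment has $F-c=\beta(h(M)+h(M+1))$.
Since $F-c\ge\sum_j(h+\gamma\ell)(m_j)$ by Lemma~\ref{l:lower}, no assignment with a load at most $M$ does better.
Splitting one sample evenly gives $F-c=2\beta h(B/2)+\gamma\log2$.
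Convexity of $h''$ gives $h(M)+h(M+1)-2h(B/2)\ge1/(2B)$.
Thus, if $B<\beta/(2\gamma\log2)$, every minimizer has both loads above $M$, and none is hard.

\section{Discussion}

\paragraph{Conclusion}
Together with~\cite{mira}, these results describe MIRA for all $\beta\ge0$.
Up to $\beta=1$ the problem is convex.
Beyond it, large batches still have an exact characterization and an exact algorithm, and the best polynomial-time error for general batches is determined up to an absolute constant.

\paragraph{Limitation}
We do not close the gap between $E_-$ and $E_+$.
We also do not improve the known rates for $\beta<1$, or the known constants for Nash social welfare.
Condition \eqref{e:large} fails for the sizes $B=4096$, $K=3000$ used in~\cite{mira}, so there one must rely on Proposition~\ref{p:approx}.
Our results concern optimization, and we have not tested whether $\beta>1$ gives better representations.

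\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{p:exact}}
We first compare the interpolation error of $h$ with the entropy of a fractional entry.

\begin{lemma}\label{l:scalar}
For every integer $k\ge0$ and every $r\in[0,1]$,
\[
0\le(2k+1)\bigl(\ell(k+r)-h(k+r)\bigr)\le-h(r).
\]
The second inequality is strict if $k\ge1$ and $0<r<1$. In particular, $0\le\ell-h\le1/e$.
\end{lemma}
\begin{proof}
The first inequality is convexity of $h$. For $k=0$ the second is an equality.
For $k\ge1$, let $R(r)$ be the right side minus the middle expression.
Then $R(0)=R(1)=0$, and
\[
R''(r)=\frac{k(2r-1)}{r(k+r)},\qquad
R'(1)=k\bigl(2-(2k+1)\log(1+1/k)\bigr)<0.
\]
The last inequality holds because $\int_k^{k+1}dt/t>1/(k+\frac12)$.
Convexity on $[\frac12,1]$ gives $R>0$ on $[\frac12,1)$.
Concavity on $[0,\frac12]$ then gives $R>0$ on $(0,\frac12]$.
\end{proof}

\begin{lemma}\label{l:lower}
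For $\beta\ge1$ we have $G\le F$. If $\beta>1$, all loads of $W$ exceed $\kappa$, and $G(W)=F(W)$, then $W$ is hard.
\end{lemma}
\begin{proof}
We may assume $\beta>1$. Consider a column with load $m=k+r$, where $k=\lfloor m\rfloor$.
The concave function $-\sum_ih(x_i)$ attains its minimum over $\{x\in[0,1]^B:\sum_ix_i=m\}$ at a vertex.
A vertex has at most one fractional entry, so this minimum is $-h(r)$.
The column therefore contributes to $F-G$ at least
\[
\beta h(m)-\gamma h(r)-\psi(m)=
\begin{cases}
-\gamma h(r)-\gamma(\ell(m)-h(m)),&k<\kappa,\\
-\gamma h(r)-\beta(\ell(m)-h(m)),&k\ge\kappa.
\end{cases}
\]
Both expressions are nonnegative by Lemma~\ref{l:scalar}, since $\beta\le(2k+1)\gamma$ for $k\ge\kappa$.
If $k\ge\kappa$ and the contribution is zero, the strict inequality in that lemma forces $r=0$.
The contribution then equals $-\gamma\sum_ih(w_{ij})$, so all entries are $0$ or $1$.
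\end{proof}

Define $\widehat G(W)=c(W)+\beta\sum_j\ell(m_j)$. It agrees with $F$ on hard assignments.
Minimizing $\widehat G$ is a minimum-cost flow problem.
Each sample supplies one unit, the arc from sample $i$ to cluster $j$ costs $-\log p_{ij}$, and each cluster has $B$ unit-capacity arcs to a sink, with costs $\beta\Delta_0<\dots<\beta\Delta_{B-1}$.
An integral optimal flow gives a hard minimizer $\widehat W$ of $\widehat G$.
By Lemma~\ref{l:scalar}, every assignment $W$ satisfies
\begin{equation}\label{e:hardround}
F(\widehat W)=\widehat G(\widehat W)\le\widehat G(W)\le G(W)+\frac1e\,\#\{j:m_j<\kappa\}.
\end{equation}

\paragraph{Part (a)}
Suppose that $W$ is hard and its loads exceed $\kappa$.
Both $\psi$ and $\beta\ell$ have subdifferential $[\beta\Delta_{m_j-1},\beta\Delta_{m_j}]$ at $m_j$.
So \eqref{e:kkt} is the Karush--Kuhn--Tucker condition for each of the convex functions $G$ and $\widehat G$.
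If it holds, then $F(W)=G(W)=\min G\le\min F$.

Conversely, let $W$ minimize $F$ and have all loads above $\kappa$. Then
\[
F(W)\ge G(W)=\widehat G(W)\ge\widehat G(\widehat W)=F(\widehat W)\ge F(W).
\]
Equality holds throughout. Hence $W$ is hard by Lemma~\ref{l:lower}, and it minimizes $\widehat G$, which gives \eqref{e:kkt}.

\paragraph{Part (b)}
Let $W$ minimize $G$, and suppose that $m_k\le\kappa$ for some $k$.
Put $t_i=(p_{ik}/\max_jp_{ij})^{1/\beta}\le1$.
If $w_{ij}>0$ and $m_j>\kappa$, moving mass from $j$ to $k$ in row $i$ cannot decrease $G$. Therefore
\[
\log\frac{p_{ij}}{p_{ik}}\ge\beta\Delta_{\lceil m_j\rceil-1}-\beta\Delta_\kappa>\beta\log\frac{m_j-1}{\kappa+1},
\]
where we used $1+\log n<\Delta_n<1+\log(n+1)$ for $n\ge1$.
It follows that $m_j<(\kappa+2)/t_i$. This bound also holds when $m_j\le\kappa$. Consequently,
\[
K\ge\sum_{i,j:\,w_{ij}>0}\frac{w_{ij}}{m_j}>\frac1{\kappa+2}\sum_it_i,
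\]
contradicting \eqref{e:large}.
So every minimizer of $G$ has all loads above $\kappa$.
By \eqref{e:hardround} and Lemma~\ref{l:lower}, $F(\widehat W)=\min G=\min F$.
Since $G\le F$, every minimizer of $F$ also minimizes $G$, and the claim follows.

\paragraph{Part (c)}
Replacing $\log p_{ij}$ by the logits changes $F$ by a constant.
The minimum is then a finite concave function of the logit matrix, and $-W$ is a supergradient for every minimizer $W$.
A finite concave function is differentiable almost everywhere, and at such points it has only one supergradient. \qed

\subsection{Convergence of the fixed point iteration}\label{a:iter}
Loads never exceed $B$.
In this subsection we therefore redefine $\psi$ on $[B,\infty)$ to be affine with slope $\psi'(B)$, which leaves $G$ unchanged. Let
\[
\psi_\eta(m)=\frac1\eta\int_0^\eta e^{-s}\psi(e^sm)\,ds.
\]
This function is convex, and $\psi_\eta'(e^t)=\sigma(t)$.

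\begin{lemma}\label{l:smooth}
The function $\sigma$ is $(2\beta/\eta)$-Lipschitz, and $0\le\psi_\eta(m)-\psi(m)\le\beta\eta m$.
\end{lemma}
\begin{proof}
We show that for all $m>0$,
\begin{equation}\label{e:slopes}
\psi'(em)-\psi'(m)\le2\beta,\qquad 0\le m\psi'(m)-\psi(m)\le2\beta m.
\end{equation}
Affine continuation preserves these bounds, so we check them for the original $\psi=g+\gamma\ell$.
Here $g=h$ on $[0,\kappa]$ and $g=\ell$ beyond.

For $m\ge1$, both $g'(m)$ and $\ell'(m)$ lie in $[1+\log\lfloor m\rfloor,\,1+\log(m+1)]$.
Their increments from $m$ to $em$ are thus at most $\log(2e+1)<2$.
For $m<1$, the increment of $\ell'$ is at most $\Delta_2=\log(27/4)<2$, and that of $g'$ is at most $\log(2e)<2$.
This proves the first bound.
Next, $mh'(m)-h(m)=m$.
On $[k,k+1)$, the function $m\ell'(m)-\ell(m)$ equals $0$ if $k=0$, and equals $k(k+1)\log(1+1/k)\in[0,2m]$ if $k\ge1$.
This proves the second bound.

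Almost everywhere, $\sigma'(t)=(\psi'(e^{t+\eta})-\psi'(e^t))/\eta$, which is at most $2\beta/\eta$ because $\eta\le1$.
By \eqref{e:slopes}, the derivative of $s\mapsto e^{-s}\psi(e^sm)$ lies in $[0,2\beta m]$.
Integrating and averaging over $s\in[0,\eta]$ finishes the proof.
\end{proof}

\begin{lemma}\label{l:iter}
The update \eqref{e:iter} is a contraction with factor $\rho=2\beta/(2\beta+\varepsilon\eta)$.
After the number of steps stated in Proposition~\ref{p:approx}, $G(W(y^{(n)}))\le\min G+B\delta$.
\end{lemma}
\begin{proof}
The right side of the equation in \eqref{e:iter} is
\[
s_j(y)=\varepsilon\log\sum_i\frac{p_{ij}^{1/\varepsilon}}{\sum_k(p_{ik}e^{-y_k})^{1/\varepsilon}},
\]
which is $1$-Lipschitz in the maximum norm.
Since $\sigma$ is nondecreasing and $(2\beta/\eta)$-Lipschitz, the map $\varepsilon t+\sigma(t)\mapsto\sigma(t)$ is $\rho$-Lipschitz.
So the update is a contraction. Let $y^*$ be its fixed point.

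At $y^*$ we have $t_j=\log m_j(y^*)$ and $y_j^*=\psi_\eta'(m_j(y^*))$.
Hence $W(y^*)$ satisfies the optimality conditions of the convex function
\[
c(W)+\varepsilon\sum_{i,j}h(w_{ij})+\sum_j\psi_\eta(m_j).
\]
By Lemma~\ref{l:smooth}, this function lies between $G-B\varepsilon\log K$ and $G+B\beta\eta$.
Thus $G(W(y^*))\le\min G+B\delta/2$.

It remains to count steps.
We have $|s_j(0)|\le\log(1/p_{\min})+\varepsilon\log(BK)$, $|\sigma(0)|\le3\beta$, and $|y_j^{(1)}-\sigma(0)|\le|s_j(0)-\sigma(0)|$.
These bound $\|y^{(1)}\|_\infty$. Moreover,
\[
\Bigl|\log\frac{w_{ij}(y^{(n)})}{w_{ij}(y^*)}\Bigr|
\le\frac2\varepsilon\|y^{(n)}-y^*\|_\infty
\le\frac{2\rho^n\|y^{(1)}\|_\infty}{\varepsilon(1-\rho)}.
\]
Since $\psi'$ is square integrable on $[0,B]$, the function $G$ is $\frac12$-H\"older with a constant polynomial in $\beta$, $B$, $K$ and $\log(1/p_{\min})$.
Finally, $1/(1-\rho)=O(\beta^2\delta^{-2}\log K)$.
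The stated number of steps therefore gives $|G(W(y^{(n)}))-G(W(y^*))|\le B\delta/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:approx}}
Inequality \eqref{e:hardround} is our first rounding. We need two more, one for small $\beta$ and one for large $\beta$.

\begin{lemma}\label{l:forest}
Let $\beta\ge1$. From any assignment $W$, one minimum-cost flow computation gives $W'$ with
$F(W')\le G(W)+\gamma\log2\cdot(\min\{B,K\}-1)$.
\end{lemma}
\begin{proof}
Among assignments with the same loads as $W$, let $W'$ be a vertex minimizing $c$.
Then $G(W')\le G(W)$.
As a vertex of a transportation polytope, $W'$ is supported on a forest in the bipartite graph of samples and clusters.
Since $\psi\ge h+\gamma\ell$,
\[
F(W')-G(W')\le\gamma\sum_j\bigl(\phi_j-\ell(m_j)\bigr),
\]
where $\phi_j$ is evaluated at $W'$. We bound the sum in two ways.

Let row $i$ have $r_i$ nonzero entries.
Since $h\le\ell$ and the forest has at most $B+K-1$ edges, the sum is at most
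\[
-\sum_{i,j}h(w'_{ij})\le\sum_i\log r_i\le\sum_i(r_i-1)\log2\le(K-1)\log2.
\]

Next, let a nonempty column have $d$ nonzero entries and load $m\le d$.
By \eqref{e:phi}, its term is at most $m\log d-\ell(m)$.
This is $0$ for $d=1$.
For $d=2$ it is piecewise linear with values $0,\log2,0$ at $m=0,1,2$.
For $d\ge3$ it is at most $m\log(d/m)\le d/e$.
In every case it is at most $(d-1)\log2$.
In a forest, the numbers $d-1$ of the nonempty columns sum to at most $B-1$.
\end{proof}

The next lemma adapts the rounding of~\cite{st,fl,fhl} to clusters that may be shared.

\begin{lemma}\label{l:large}
Let $\beta\ge3/2$. From any assignment $W$, one minimum-cost flow computation gives $W'$ with $F(W')\le G(W)+B/e$.
\end{lemma}
\begin{proof}
Here $\kappa=1$, so $\psi(m)=m\log\min\{m,1\}+\beta\ell(m)$.
Put $x_{ij}=w_{ij}/\min\{m_j,1\}$, with $x_{ij}=0$ in empty columns.
Then $w_{ij}\le x_{ij}\le1$ and
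\begin{equation}\label{e:Gx}
G(W)=-\sum_{i,j:\,w_{ij}>0}w_{ij}\log\frac{p_{ij}x_{ij}}{w_{ij}}+\beta\sum_j\ell\Bigl(\sum_ix_{ij}\Bigr).
\end{equation}

\emph{A polytope of roundings.}
Order each row by decreasing $p_{ij}$.
Let $\mathcal Q\subset[0,1]^{B\times K}$ consist of the matrices in which each column sum, and each prefix sum of each row, lies between the floor and the ceiling of the same sum for $x$.
It contains $x$.
It is also a flow polytope with integer bounds: represent each row by a path whose arcs carry its prefix sums, with one arc branching off to each cluster.
So its vertices are $0/1$ matrices.

Fix a row $i$ with sorted probabilities $p_{(1)}\ge\dots\ge p_{(K)}$, and set $p_{(K+1)}=0$.
Let $\xi_k$ be the prefix sums of $x$ in this row, and define
\[
a_i=\sum_k(p_{(k)}-p_{(k+1)})\lfloor\xi_k\rfloor.
\]
Since $\xi_K\ge1$, we have $a_i>0$.
For a $0/1$ matrix $X\in\mathcal Q$, let $N_k$ be its prefix sums in row $i$, and put $V_i=\sum_jp_{ij}X_{ij}$ and $\pi_i=\max_jp_{ij}X_{ij}$.
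Summation by parts gives
\[
V_i=\sum_k(p_{(k)}-p_{(k+1)})N_k,\qquad V_i-\pi_i=\sum_k(p_{(k)}-p_{(k+1)})\max\{N_k-1,0\}.
\]
Hence
\begin{equation}\label{e:level}
V_i-\pi_i\le a_i\le V_i.
\end{equation}

\emph{An affine majorant.}
Let $\theta(t)=t$ for $0\le t\le1$, and $\theta(t)=1+\log t$ for $t\ge1$. Define
\[
T_i(Z)=\log a_i+\sum_jZ_{ij}\,\theta\Bigl(\frac{p_{ij}}{ea_i}\Bigr).
\]
For $t>0$ we have $\theta(t)=\max_{0<s\le1}s(1+\log(t/s))$.
Taking $s=w_{ij}/x_{ij}$ and summing over $j$ yields
\begin{equation}\label{e:T1}
\sum_{j:\,w_{ij}>0}w_{ij}\log\frac{p_{ij}x_{ij}}{w_{ij}}\le T_i(x).
\end{equation}
For a $0/1$ matrix $X\in\mathcal Q$, put $v=V_i/(ea_i)$ and $t=\pi_i/(ea_i)$.
By \eqref{e:level}, $t\ge v-1/e\ge0$.
The function $\theta(s)-s$ is nonpositive and nonincreasing, so
\[
T_i(X)-\log a_i\le\theta(t)+v-t\le\theta(v-1/e)+1/e.
\]
Moreover, $\theta(v-1/e)\le1+\log v$.
This is clear for $v\ge1+1/e$.
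On $[1/e,1+1/e]$ it holds at both endpoints, and the left side is affine while the right side is concave.
Therefore
\begin{equation}\label{e:T2}
T_i(X)\le\log V_i+1/e.
\end{equation}

\emph{The rounding.}
The function $J(Z)=-\sum_iT_i(Z)+\beta\sum_j\ell(\sum_iZ_{ij})$ is affine on $\mathcal Q$, because each column sum stays between consecutive integers.
Let $X$ be a vertex minimizing it, with column sums $n_j$.
By \eqref{e:Gx} and \eqref{e:T1}, $J(X)\le J(x)\le G(W)$.
Set $w'_{ij}=p_{ij}X_{ij}/V_i$.
Column $j$ of $W'$ has $n_j$ nonzero entries and load at most $n_j$, so $\phi_j\le\ell(n_j)$ by \eqref{e:phi}.
Using \eqref{e:F} and \eqref{e:T2}, we conclude that
\[
F(W')=\sum_iD_{\rm KL}(w'_i\,\|\,p_i)+\beta\sum_j\phi_j
\le-\sum_i\log V_i+\beta\sum_j\ell(n_j)\le J(X)+\frac Be.\qedhere
\]
\end{proof}

To prove Proposition~\ref{p:approx}, take $W=W(y^{(n)})$ from Lemma~\ref{l:iter}.
By Lemma~\ref{l:lower}, $G(W)\le\min F+B\delta$.
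If $\beta<3/2$, then $\gamma\log2<1/e$, and we let $W'$ be the output of Lemma~\ref{l:forest}.
Otherwise, let $W'$ be the best of $\widehat W$ and the outputs of Lemmas~\ref{l:forest} and~\ref{l:large}.
By \eqref{e:hardround}, $F(\widehat W)\le G(W)+K/e$.
In both cases $F(W')\le G(W)+E_+(\beta)\min\{B,K\}$.
Dividing by $B$ gives \eqref{e:main}. \qed

\subsection{Proof of Proposition~\ref{p:hard}}
We construct instances with nonnegative, unnormalized weights $p_{ij}$, where a zero weight forces $w_{ij}=0$.
Each row has a positive weight, and the logarithms of the positive weights are polynomially bounded.
Such an instance can be converted to one with positive rational probabilities, changing $\min F$ by a computable constant plus $o(1)$, as follows.

First approximate the positive weights by rationals within a factor $1+o(1/B)$.
Next replace the zeros by $2^{-Q}$, which cannot increase the minimum.
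Apart from the linear cost of the new entries, $F$ is bounded and $\frac12$-H\"older with constants polynomial in $BK$.
So a minimizer puts mass at most $\mathrm{poly}(BK)/Q$ on the new entries.
If $Q$ is a large enough polynomial, moving this mass to the original entries raises $F$ by at most $o(1)$.
Finally, normalizing the rows adds a constant to $F$.

\paragraph{Part (a)}
We use the regular form of H\aa stad's theorem~\cite{hastad,cc}.
For each $\zeta\in(0,\frac14)$ there is an integer $d$ for which the following problem is NP-hard.
The input is a system of linear equations modulo $2$, with three variables in each equation and each variable in exactly $d$ equations.
One must distinguish the case where some valuation satisfies at least a fraction $1-\zeta$ of the equations from the case where none satisfies more than $\frac12+\zeta$.

Let the system have $n$ variables and $nd/3$ equations. Put
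\[
\lambda=\gamma\log4,\qquad z=\frac18-\frac\zeta4,\qquad\mu=-\log(1-z+ze^{-\lambda}),\qquad u=\frac1{4d}.
\]
Following the gadget of~\cite{chak,ghm}, create two rows $(v,0)$ and $(v,1)$ for each variable $v$, so that $B=2n$.
These two rows have weight $e^{\lambda-\mu}$ on a common \emph{switch column}.
For each equation and each of its four satisfying triples of values, create three \emph{equation columns}.
Each has weight $u$ in the three rows named by the triple.
All other weights are zero.
There are $4nd=n/u$ equation columns.
For large $n$ we can add zero columns until $K=\lceil B^r\rceil$.
Given a valuation, call the row $(v,b)$ \emph{active} if $v$ has value $b$.

\emph{Completeness.}
Take a valuation that violates at most a fraction $\zeta$ of the equations.
Each inactive row puts all its mass on its switch column, at cost $\mu-\lambda$.
We distribute the equation columns among the active rows without sharing.
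In a satisfied equation, one triple agrees with the valuation everywhere, and each other triple agrees in exactly one variable.
So each of the three active rows can receive four columns.
In a violated equation, three triples agree with the valuation in two variables, and each active row can receive three columns.

If $v$ lies in $k_v$ violated equations, its active row spreads its mass evenly over its $4d-k_v$ columns.
This costs $-\log(1-k_v/(4d))\le k_v/d$.
All $\phi_j$ vanish, and $\sum_vk_v\le\zeta nd$. Hence
\begin{equation}\label{e:yes}
\min F\le(\mu-\lambda+\zeta)n.
\end{equation}

\emph{Soundness.}
Suppose that every valuation violates at least a fraction $\frac12-\zeta$ of the equations, and let $W$ be any assignment.
Let $a_v\ge b_v$ be the two entries of the switch column of $v$.
Declare the row with entry $b_v$ active, breaking ties arbitrarily. This defines a valuation.
Binary entropy is at least $2t\log2$ at $t\in[0,\frac12]$, so $\gamma\phi\ge\lambda b_v$ for this column.
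With $s_v=a_v+b_v$, its contribution to $F$ is at least
\[
h(s_v)-(\lambda-\mu)s_v+\lambda b_v.
\]

Let $\mathcal Z$ be the set of equation columns whose three rows are all inactive.
Flipping all three values in a violated equation satisfies it, so each violated equation gives three such columns.
Thus $u|\mathcal Z|\ge zn$.
For every real $t_j$, an equation column contributes at least
\[
m_j\log(m_j/u)\ge(1+t_j)m_j-ue^{t_j}.
\]
Choose $t_j=\mu-\lambda$ on $\mathcal Z$ and $t_j=\mu$ on the other equation columns.
Then $\sum_jue^{t_j}\le ne^\mu(1-z+ze^{-\lambda})=n$.
Active rows put no mass on $\mathcal Z$. Summing all contributions, we obtain
\begin{align*}
F(W)&\ge\sum_v\Bigl[h(s_v)-(\lambda-\mu)s_v+\lambda b_v+(1+\mu)(1-b_v)+(1+\mu-\lambda)(1-a_v)-1\Bigr]\\
&=\sum_v\bigl[h(s_v)-s_v+1+2\mu-\lambda\bigr]\ \ge\ (2\mu-\lambda)n.
\end{align*}
Compared with \eqref{e:yes}, this is a gap of $(\mu-\zeta)/2$ in $f$.
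The gap tends to $E_-(\beta)$ as $\zeta\to0$, which proves (a).

\paragraph{Part (b)}
We use Petrank's theorem on three-dimensional matching~\cite{petrank}.
An instance has three classes of $q$ elements, and each element lies in at most three triples.
For an absolute constant $\zeta>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\zeta)q$ disjoint triples.

Create one column for each element and one further column, indexed by $0$.
Thus $K=3q+1$, and we set $B=\lceil K^r\rceil$.
Each of the at most $3q$ triples gets a row, with weight $1/3$ on its three elements.
All $B$ rows have weight $\exp(\beta h'(B-q)-1)$ on column $0$, and all other weights are zero.
Put $D(m)=m\log(3m)-m+\frac13$, which is nonnegative and vanishes only at $m=\frac13$.
Bounding $h(m_0)$ below by its tangent at $B-q$ gives
\begin{equation}\label{e:3dm}
F(W)\ge-\gamma(B-q)+\sum_{j\ne0}\bigl(D(m_j)+\gamma\phi_j\bigr)-\gamma\sum_ih(w_{i0}).
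\end{equation}

\emph{Completeness.}
Given $q$ disjoint triples, let their rows spread their mass evenly over their elements, and send all other rows to column $0$.
This attains $F=-\gamma(B-q)$.

\emph{Soundness.}
Suppose that there are at most $(1-\zeta)q$ disjoint triples, and let $W$ be any assignment.
Call an element \emph{good} if one row, its \emph{owner}, puts mass in $[0.3,0.4]$ on it and the other rows together put less than $0.05$.
An element column has at most three nonzero entries.
The continuous function $D(m_j)+\phi_j$ of these entries vanishes only when one entry is $\frac13$ and the others are $0$.
By compactness, it is at least an absolute constant $c_1>0$ on every column that is not good.

Let $b$ elements fail to be good.
The rows that own three elements form a matching.
So at least $3\zeta q-b$ good elements have an owner that owns only one or two elements, and there are at least $(3\zeta q-b)/2$ such owners.
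At most $3b$ of their triples contain an element that is not good.
Each remaining owner puts total mass in $[0.3,0.85]$ on elements.
For it, $w_{i0}\in[0.15,0.7]$ and $-h(w_{i0})\ge\frac15$.
Now \eqref{e:3dm} gives
\[
F(W)+\gamma(B-q)\ge\min\{\gamma,1\}\Bigl(c_1b+\frac1{10}\max\{3\zeta q-7b,0\}\Bigr)\ge c_2\min\{\gamma,1\}K
\]
for an absolute constant $c_2>0$.
Dividing by $B$ and taking $c_0=c_2/2$ proves (b). \qed

\end{document}
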